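# On Tuning Spectral Clustering: A converse theorem and an oracle inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering depends on a bandwidth $\sigma$, and there are no labels with which to validate it. Ng, Jordan and Weiss showed that good clusters give a tight spectral embedding, and then chose $\sigma$ to make the embedding as tight as possible. That rule relies on the converse implication, which we prove. For clusters of comparable density that have no bottlenecks, the misclassification rate is at most a constant times the observed K-means distortion. The bound needs no eigengap or separation, has no additive term, and holds simultaneously for all bandwidths passing simple checks on the data. Consequently, tuning without labels matches tuning with the true labels, up to a constant factor in the embedding loss. A reweighted rule keeps this guarantee when a constant fraction of the points is adversarial. It also selects the number of clusters and the metric.

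## 1 Introduction

Ng, Jordan and Weiss [14] cluster points by applying K-means to the normalized rows of the leading eigenvectors of a Gaussian affinity matrix. Their theorem says that if the clusters are cohesive and weakly coupled at bandwidth $\sigma$, then the rows concentrate around $k$ orthogonal vectors. Their experiments use this implication backwards: they try many bandwidths and trust the one with the least distortion.

Later theory has mostly strengthened the forward direction, both for graphs [15, 13] and for nonparametric mixtures [16, 7]. These results start from a suitable affinity matrix. The lack of theory for choosing it is discussed by von Luxburg [12], and Schiebinger, Wainwright and Yu [16] leave bandwidth selection open.

Several ways of choosing it have been proposed. Bach and Jordan [2] learn the affinities from labelled examples. Shortreed and Meilă [17] use the cut value and the eigengap, and Zelnik-Manor and Perona [19] use local scales and eigenvector alignment. Lin et al. [11] prove exact recovery for a multi-kernel method under a separation condition. Stability under resampling is another common criterion, but a stable clustering need not be correct [3]. We know of no earlier guarantee that a bandwidth chosen without labels competes with the best bandwidth chosen with them.

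Here we give such a guarantee for the rule of [14], and for a variant that tolerates arbitrary outliers. The underlying result is that **a tight spectral embedding cannot split a cohesive cluster**, wherever the other clusters lie.

## 2 Algorithm

We are given points $S=\{s_1,\dots,s_n\}$ in $\mathbb R^l$, an integer $k\ge2$, and a finite set $\Sigma$ of candidate bandwidths. A coarse parameter $\kappa$ bounds the imbalance we will accept. Let $N_i(\rho)$ count the points within distance $\rho$ of $s_i$, and let $N(\rho)$ be a median of these counts.

1. Discard $\sigma\in\Sigma$ unless **(a)** $N(\sigma)\ge\log^2n$ and **(b)** $\max_iN_i(\rho)\le\kappa N(\rho)$ for all $\rho\ge\sigma$.
2. Set $A_{ij}=\exp(-|s_i-s_j|^2/2\sigma^2)$ for $i\ne j$, and $A_{ii}=0$. Let $d_i=\sum_jA_{ij}$ and $L_{ij}=A_{ij}/\sqrt{d_id_j}$.
3. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $L$. Discard $\sigma$ unless **(c)** $\lambda_k\ge1/2$.
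4. For each row $X_j$, put $y_j=X_j/|X_j|$ and $w_j=|X_j|^2$. Use weighted K-means to find labels $c(j)$ and centers $r_1,\dots,r_k$ with small distortion
$$J_\sigma(c,r)=\sum_jw_j|y_j-r_{c(j)}|^2.$$
5. Discard $\sigma$ if some class has fewer than $n/\kappa$ points.
6. Return the surviving $\hat\sigma$ of least distortion and its labels $\hat c$. If none survives, return anything.

We call $\sigma$ *admissible* if it satisfies (a)–(c). The original rule of [14] uses weights $1/n$ and makes no checks. We will see that, without outliers, it needs only (a) and (c).

## 3 Analysis of algorithm

### 3.1 Informal discussion: The case of zero distortion

One might try to show that a tight embedding forces an eigengap, and then use perturbation theory. This fails even at zero distortion.

**Proposition 1** *For every $\sigma$, there are data on two parallel circles such that $y_j$ is constant on each circle, the two values are orthogonal, and $(1-\lambda_3)/(1-\lambda_2)$ is arbitrarily close to $1$.*

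*Proof.* Take equally spaced points on a circle and a copy at height $h$, with $k=2$. Then
$$A+I=\begin{bmatrix}1&t\\t&1\end{bmatrix}\otimes G,\qquad t=e^{-h^2/2\sigma^2},$$
where $G$ is a positive definite circulant matrix with leading eigenvalues $g_1>g_2>0$. All degrees are equal. While $(1-t)g_1>(1+t)g_2$, the rows are $y_j=(1,\pm1)/\sqrt2$, with the sign given by the circle. Now let $t$ increase to $(g_1-g_2)/(g_1+g_2)$. ∎

A tight embedding can also mislead. Take equally spaced points on a segment and delete one, leaving at least two on each side. As $\sigma\to0$, $L$ tends to the normalized adjacency matrix of two disjoint paths. The distortion therefore tends to zero, wherever the deleted point was. (Hofmeyr [9] studies this limit in general.) Check (a) excludes such bandwidths.

Above the sampling resolution, the eigenvector equation provides the missing control. It bounds the mean squared gradient of an eigenvector on a ball of radius $\rho$ by $O(\rho^{-2})$. Passing from one center to another across a thin layer of a cohesive cluster would require a larger gradient. So wherever a cluster is split, a comparable number of its points lie far from every center, and the distortion counts them.

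### 3.2 The general case

The clusters are probability measures $\mu_1,\dots,\mu_k$ with compact supports $M_1,\dots,M_k$. Balls $B(x,\rho)$ are closed, and $K\ge2$ is a constant.

**Assumption B1.** Each $M_a$ has diameter in $[1/K,1]$. There is a nondecreasing $v:(0,\infty)\to(0,1]$ with $v(2\rho)\le Kv(\rho)$ such that
$$v(\rho)/K\le\mu_a(B(x,\rho))\le Kv(\rho)\qquad(x\in M_a,\ \rho>0).$$

Thus the clusters have comparable densities. For $m$-dimensional clusters, $v(\rho)=\min(\rho^m,1)$. The algorithm knows neither $v$ nor the unit of length.

**Assumption B2.** For all $x\in M_a$, $\rho>0$ and Lipschitz $g:M_a\to\mathbb R$,
$$\inf_t\int_{B(x,\rho)}|g-t|\,d\mu_a\le K\rho\int_{B(x,K\rho)}|\nabla g|\,d\mu_a,$$
where $|\nabla g|$ is the local slope.

This standard Poincaré inequality [8] is the Cheeger condition of [14], imposed at every scale. B1 and B2 hold for densities bounded above and below on convex bodies [1], on compact connected smooth manifolds, and on their bi-Lipschitz images, when the clusters have a common dimension. Neither assumption restricts the positions of the clusters. They may interlock, touch or overlap.

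**Assumption B3.** The data are $S=S_0\cup S_1\cup\dots\cup S_k$. For $a\ge1$, $S_a$ consists of a fixed number $n_a\ge\max(n/K,2n/\kappa)$ of independent draws from $\mu_a$. The remaining set $S_0$ has at most $n/(2\kappa)$ points. These are arbitrary and may depend on the others.

Call the points outside $S_0$ *inliers*. Let $\mathrm{err}(c)$ be the number of mislabelled inliers divided by $n$, minimized over permutations of the labels. Someone who knew the true labels could evaluate a bandwidth by the loss
$$J^*(\sigma)=\min\{J_\sigma(c,r):\ c=a\text{ on }S_a\text{ for all }a\ge1\}.$$

**Theorem 2** *Assume B1–B3. There are $C,n_0$, depending only on $K$ and $\kappa$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For every $S_0$, every admissible $\sigma$, all centers $r$, and every labelling $c$ whose $k$ classes each have at least $n/\kappa$ points,*
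$$\mathrm{err}(c)+J^*(\sigma)\le C\,J_\sigma(c,r).\tag{1}$$
*If Step 4 approximates the optimal distortion within a factor $\alpha$, then*
$$\mathrm{err}(\hat c)+J^*(\hat\sigma)\le C\alpha\min_{\text{admissible }\sigma\in\Sigma}J^*(\sigma).\tag{2}$$

The constants do not depend on the ambient dimension or the number of candidates. Since (1) has no additive term, distortion below $1/(Cn)$ implies that every inlier is labelled correctly.

For the original rule, define $\Delta_\sigma(c,r)$ and $\Delta^*(\sigma)$ in the same way, with $1/n$ in place of $w_j$.

**Theorem 3** *Assume B1 and B2, and let the data consist of $n_a\ge n/K$ independent draws from each $\mu_a$. For $n\ge n_0(K)$, with probability at least $1-1/n$,*
$$\mathrm{err}(c)+\Delta^*(\sigma)\le C(K)\,\Delta_\sigma(c,r)$$
*for every $\sigma$ satisfying (a) and (c), and all $c,r$. Hence the rule of [14], run with $\alpha$-approximate K-means on any finite set of such bandwidths, satisfies*
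$$\mathrm{err}(\hat c)+\Delta^*(\hat\sigma)\le C(K)\,\alpha\min_\sigma\Delta^*(\sigma).$$

The main theorem of [14] is an upper bound on $\Delta^*(\sigma)$. Their tuning rule therefore attains, up to a constant, the best such bound among these bandwidths.

### 3.3 Proofs

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending on $K$ and $\kappa$. We take $n$ large. Note that B3 gives $\kappa\ge2k$ and $|S_0|\le n/8$.

**Lemma 4** *With probability at least $1-1/n$, for all $a\ge1$ and $\rho>0$,*

- *$|S_a\cap B(x,\rho)|\lesssim nv(\rho)+\log n$ for all $x\in\mathbb R^l$;*
- *$|S_a\cap B(x,\rho)|\gtrsim nv(\rho)$ for all $x\in M_a$, provided $nv(\rho)\ge C_0\log n$.*

*These constants depend only on $K$.*

*Proof.* B2 implies that $M_a$ is connected. It therefore contains the centers of at least $1/(3K\rho)$ disjoint balls of radius $\rho$, so $v(\rho)\lesssim\rho$.

Fix a large $C_1$. There are $O(\log n)$ dyadic radii $\rho\le1$ with $nv(\rho)\ge C_1\log n$. For each, choose a maximal $\rho$-separated subset of $M_a$. By B1 it has $O(n)$ points. By Chernoff's bound and a union bound, with probability at least $1-1/n$, the number of points of $S_a$ in each ball of radius $\rho$ or $3\rho$ about these points is within a factor two of its mean.

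Every ball of radius $2\rho$ centered in $M_a$ contains one of the smaller balls. Every ball of radius $\rho$ meeting $M_a$ lies in one of the larger. Doubling and monotonicity give the claims for the remaining radii below $1$, and radii at least $1$ are immediate. ∎

The rest of the argument is deterministic on this event. Fix $\sigma$ satisfying (a) and (b), and write
$$\bar d=nv(\sigma),\qquad \mathrm{vol}=\sum_id_i,\qquad\nu_i=d_i/\mathrm{vol}.$$
For a scalar or vector function $g$ on $S$, define
$$e_i(g)=\frac1{\mathrm{vol}}\sum_jA_{ij}|g_i-g_j|^2,\qquad\mathcal E(g)=\sum_ie_i(g).$$

Put $F_j=X_j/\sqrt{\nu_j}$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. The top eigenvalue of $L$ is simple and equal to $1$, with eigenvector $(\sqrt{\nu_j})$. So we may take the first coordinate of every $F_j$ to be $1$. We have
$$y_j=\frac{F_j}{|F_j|},\qquad w_j=\nu_j|F_j|^2,\qquad\sum_jw_j=k,\qquad\sum_jA_{ij}F_j=d_i\Lambda F_i.\tag{3}$$
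In particular, if $f$ is a coordinate of $F$ with eigenvalue $\lambda$, then for every scalar $g$,
$$\frac1{\mathrm{vol}}\sum_{i,j}A_{ij}(f_i-f_j)(g_i-g_j)=2(1-\lambda)\sum_i\nu_if_ig_i.\tag{4}$$

**Lemma 5** *We have $\bar d\gtrsim\log^2n$, and for all $x\in\mathbb R^l$ and $\rho\ge\sigma$,*
$$|S\cap B(x,\rho)|\lesssim nv(\rho),\qquad\sum_je^{-|x-s_j|^2/8\sigma^2}\lesssim\bar d.\tag{5}$$
*All points have $d_i\lesssim\bar d$ and $\nu_i\lesssim1/n$. Inliers have $d_i\asymp\bar d$ and $w_i\ge\nu_i\gtrsim1/n$. Also $\mathrm{vol}\asymp n\bar d$ and $1-\lambda_k\lesssim\sigma^2$.*

*Proof.* Counting pairs and using Lemma 4, the sum of $N_i(\rho)$ over inliers is $\lesssim n(nv(\rho)+\log n)$. At least $3n/8$ inliers have $N_i(\rho)\ge N(\rho)$. Thus $N(\rho)\lesssim nv(\rho)+\log n$, and (a) gives $\bar d\gtrsim\log^2n$.

A ball of radius $\rho$ meeting $S$ lies in some $B(s_i,2\rho)$, so (b) gives the first part of (5). The second follows by summing over shells, since $v(t\sigma)/v(\sigma)$ grows at most polynomially in $t$. The degree bounds follow from (5) and Lemma 4. We also get
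$$\frac1{\mathrm{vol}}\sum_jA_{ij}|s_i-s_j|^2\lesssim\frac{\sigma^2}n.\tag{6}$$

By connectedness, $M_1$ contains $k$ points at mutual distance at least $1/(kK)$. Place disjointly supported tent functions of height $1$ and constant radius at these points. Each has $\sum_i\nu_ig_i^2\gtrsim1$ by Lemma 4, and $\mathcal E(g)\lesssim\sigma^2$ by (6). The Courant–Fischer theorem, applied to their span, gives $1-\lambda_k\lesssim\sigma^2$. ∎

We will pass between the sample and $\mu_a$ by double counting. For fixed $\theta\in(0,1]$ and any $\Phi\ge0$,
$$\int\operatorname*{avg}_{i:\,s_i\in S_a\cap B(x,\theta\sigma)}\Phi(x,i)\,d\mu_a(x)\ \asymp\ \frac1n\sum_{i\in S_a}\ \operatorname*{avg}_{x\in B(s_i,\theta\sigma)}\Phi(x,i).\tag{7}$$
The average on the right is with respect to $\mu_a$, and the constants depend on $\theta$. This holds because the balls contain $\asymp\bar d$ points of $S_a$ and have mass $\asymp\bar d/n$.

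Extend a function $g$ from $S$ to $\mathbb R^l$ by
$$\tilde g(x)=\sum_jp_j(x)g_j,\qquad p_j(x)=\frac{e^{-|x-s_j|^2/2\sigma^2}}{\sum_he^{-|x-s_h|^2/2\sigma^2}}.$$

**Lemma 6** *If $s_i$ is an inlier and $|x-s_i|\le\sigma$, then*
$$|\tilde g(x)-g_i|^2+\sigma^2|\nabla\tilde g(x)|^2\lesssim n\,e_i(g).\tag{8}$$
*Consequently, for every ball and every constant $t$,*
$$\sigma^2\int_{B(x,\rho)}|\nabla\tilde g|^2d\mu_a\lesssim\sum_{s_i\in B(x,\rho+\sigma)}e_i(g),\tag{9}$$
$$\sum_{i\in S_a}\nu_i|g_i-t|^2\lesssim\int|\tilde g-t|^2d\mu_a+\mathcal E(g).\tag{10}$$

*Proof.* Let $t_j=|x-s_j|/\sigma$. The denominator of $p_j$ is $\gtrsim\bar d$. By (5), $\bar s=\sum_jp_js_j$ is within $O(\sigma)$ of $x$. Since $\nabla p_j=p_j(s_j-\bar s)/\sigma^2$ and $\sum_jp_j=1$,
$$|\tilde g(x)-g_i|+\sigma|\nabla\tilde g(x)|\lesssim\frac1{\bar d}\sum_{j\ne i}(1+t_j)e^{-t_j^2/2}|g_j-g_i|.$$
For $j\ne i$ we have $A_{ij}\ge e^{-(t_j+1)^2/2}$, so (5) gives $\sum_{j\ne i}(1+t_j)^2e^{-t_j^2}/A_{ij}\lesssim\bar d$. Cauchy–Schwarz now gives (8). Averaging (8) with (7) gives (9) and (10). ∎

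An eigenvector may be very large on a few points, so we truncate it. For $Q\ge1$, let $F^\flat$ be $F$ with each coordinate clipped to $[-Q,Q]$. Put
$$F^\sharp=F-F^\flat,\qquad\tau_Q=\sum_{j:\,|F_j|>Q}w_j.$$
For each coordinate $f$, both $f^\flat$ and $f^\sharp$ are nondecreasing functions of $f$. Taking $g=f^\sharp$ in (4) therefore gives the first of the following bounds, and the second is immediate:
$$\mathcal E(F^\sharp)\lesssim\sigma^2\tau_Q,\qquad\sum_i\nu_i|F_i^\sharp|^2\le\tau_Q.\tag{11}$$
The constant here is independent of $Q$.

Let $\beta$ be the measure that puts mass $\sigma^{-2}e_i(F^\sharp)+\nu_i|F_i^\sharp|^2$ at each $s_i$. Its total mass is $\lesssim\tau_Q$. Let $G$ be the extension of $F^\flat$. In the next two lemmas, constants may also depend on $Q$.

**Lemma 7** *For $x\in M_a$ and $0<\rho\le K$,*
$$\rho^2\int_{B(x,\rho)}|\nabla G|^2d\mu_a\lesssim v(\rho)+\beta(B(x,4\rho)).$$

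*Proof.* Since $F^\flat$ is bounded, (8) gives $|\nabla G|\lesssim1/\sigma$ within distance $\sigma$ of any inlier, and hence on $M_a$. This settles the case $\rho<\sigma$.

Suppose $\rho\ge\sigma$. Let $\zeta$ be a $1/\rho$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B(x,2\rho)$ and to $0$ outside $B'=B(x,4\rho)$. Fix a coordinate $f$ and a pair $i,j$. Write $\delta g=g_i-g_j$ and $z=(\zeta_i^2+\zeta_j^2)/2$. Then
$$\delta(\zeta^2f^\flat)=z\,\delta f^\flat+\tfrac12(f_i^\flat+f_j^\flat)\,\delta(\zeta^2),\qquad|\delta(\zeta^2)|\le2\sqrt z\,|\delta\zeta|.$$
Using $\delta f\,\delta f^\flat\ge(\delta f^\flat)^2$, we obtain
$$\begin{aligned}\delta f\,\delta(\zeta^2f^\flat)&\ge z(\delta f^\flat)^2-2Q\sqrt z\,|\delta\zeta|\,(|\delta f^\flat|+|\delta f^\sharp|)\\&\ge\tfrac12z(\delta f^\flat)^2-z(\delta f^\sharp)^2-3Q^2(\delta\zeta)^2.\end{aligned}$$
Multiply by $A_{ij}/\mathrm{vol}$, sum, and apply (4):
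$$\tfrac12\sum_i\zeta_i^2e_i(f^\flat)\le2(1-\lambda)\sum_i\nu_i\zeta_i^2f_if_i^\flat+\sum_i\zeta_i^2e_i(f^\sharp)+3Q^2\mathcal E(\zeta).$$
Since $ff^\flat\le2Q^2+(f^\sharp)^2$, Lemma 5 bounds the first term on the right by a constant times $\sigma^2(v(\rho)+\beta(B'))$. The second is at most $\sigma^2\beta(B')$. Only pairs with an endpoint in $B'$ contribute to the third, so by (5) and (6) it is $\lesssim\sigma^2v(\rho)/\rho^2$. Sum over coordinates and use (9). ∎

The next lemma shows that a cluster cannot be split without paying in distortion.

**Lemma 8** *Suppose $\sigma$ is admissible and the centers are at mutual distance at least $1$. For every labelling $c$ and every $a\ge1$, there is a label $b$ such that*
$$\frac1n\,|\{i\in S_a:c(i)\ne b\}|\ \lesssim\ \varepsilon:=\frac1n\sum_{i\in S_a}|y_i-r_{c(i)}|^2+\tau_Q.$$

*Proof.* **Passing to the continuum.** Put $H=\Lambda^{-1}G$ and $Y=H/|H|$. The first coordinate of $H$ is $1$, and radial projection is $1$-Lipschitz outside the open unit ball. Hence $|\nabla Y|\le2|\nabla G|$.

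Let $u_i=d_i^{-1}\sum_jA_{ij}F_j^\sharp$. Jensen's inequality gives $\sum_i\nu_i|u_i|^2\le\tau_Q$. Call $i\in S_a$ *good* if
$$|F_i|\le Q,\qquad|u_i|\le1/100,\qquad|y_i-r_{c(i)}|\le1/16.$$
By Markov's inequality, all but $O(n\varepsilon)$ points of $S_a$ are good. For a good point, (3) gives
$$H(s_i)-F_i=\frac{(\Lambda^{-1}-I)F_i-d_i\Lambda^{-1}u_i}{d_i+1}.$$
This has norm at most $Q/(d_i+1)+1/50\le1/16$. Thus $|Y(s_i)-r_{c(i)}|\le1/8$. Since $|\nabla Y|\lesssim1/\sigma$ on $B(s_i,\sigma)$, there is a constant $\theta$ such that
$$|Y-r_{c(i)}|\le1/4\quad\text{on }B(s_i,\theta\sigma),\text{ for every good }i.\tag{12}$$

Define disjoint closed sets $Z_b=\{x\in M_a:|Y(x)-r_b|\le1/4\}$, and let $T$ be the rest of $M_a$. By (12), no good point is within $\theta\sigma$ of $T$. So (7) gives $\mu_a(T)\lesssim\varepsilon$.

We may assume $\mu_a(T)\le1/2$, since otherwise the lemma is trivial. Choose $b$ with $\mu_a(Z_b)\ge1/(2k)$, and put $E=M_a\setminus Z_b$. By (7) and (12), the number of good points not labelled $b$ is $\lesssim n\mu_a(E)$. It remains to show that $\mu_a(E)\lesssim\varepsilon$.

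**A ball on which the cluster is split.** Fix $x\in E$. Small balls about $x$ miss $Z_b$, while $B(x,1)$ contains $M_a$. So there is a smallest dyadic $\rho\le1$ for which $Z_b$ has at least a $1/(2k)$ fraction of the mass of $B=B(x,\rho)$. By minimality, $E$ has at least half the mass of $B(x,\rho/2)$. Hence
$$\mu_a(Z_b\cap B)\gtrsim v(\rho),\qquad\mu_a(E\cap B)\gtrsim v(\rho).$$

Let $g=\psi(|Y-r_b|)$, where $\psi$ is a fixed smooth function equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Then $g=1$ on $Z_b$ and $g=0$ on $E\setminus T$. Therefore
$$v(\rho)\lesssim\mu_a(T\cap B)+\inf_t\int_B|g-t|\,d\mu_a.$$
On $M_a$, the gradient of $g$ vanishes outside $T$ and is $\lesssim|\nabla G|$ on $T$. Put $B^*=B(x,4K\rho)$. By B2, Cauchy–Schwarz and Lemma 7,
$$v(\rho)\lesssim\mu_a(T\cap B^*)+\mu_a(T\cap B^*)^{1/2}\big(v(\rho)+\beta(B^*)\big)^{1/2}.$$
Absorbing $v(\rho)$ on the left gives
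$$v(\rho)\lesssim\mu_a(T\cap B^*)+\beta(B^*).\tag{13}$$

**Covering.** The balls $B^*$ have bounded radii and cover $E$. By the $5r$-covering lemma [8], some disjoint subfamily has fivefold enlargements covering $E$. Each enlargement has mass $\lesssim v(\rho)$. Summing (13) over this subfamily gives $\mu_a(E)\lesssim\mu_a(T)+\beta(\mathbb R^l)\lesssim\varepsilon$. ∎

To apply Lemma 8, we need separated centers and a bound on $\tau_Q$.

**Lemma 9** *(i) There is an absolute $\varepsilon_0>0$ such that, if $J_\sigma(c,r)\le\varepsilon_0$, then every class has total weight at least $1/2$, and the centers have norm at most $2$ and mutual distance at least $1$.*

*(ii) There are constants $\varepsilon_1>0$ and $Q_1\ge1$ with the following property. Suppose every class has at least $n/\kappa$ points and $n^{-1}\sum_{j\notin S_0}|y_j-r_{c(j)}|^2\le\varepsilon_1$. Then every point with $|F_j|\ge Q_1$ has $|y_j-r_{c(j)}|\ge1/Q_1$.*

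*Proof.* (i) Write $J=J_\sigma(c,r)$, and let $W_b$ be the weight of class $b$. The matrix with rows $\sqrt{w_j}\,r_{c(j)}$ is at Frobenius distance $\sqrt J$ from $X$. Its singular values are therefore within $\sqrt J$ of $1$. They are also the singular values of the square matrix with rows $\sqrt{W_b}\,r_b$, so those rows are orthonormal up to $O(\sqrt J)$. Since $|y_j|=1$, we also have $\sqrt{W_b}\,\big||r_b|-1\big|\le\sqrt J$. Hence $W_b=1+O(\sqrt J)$, and the centers are orthonormal up to $O(\sqrt J)$.

(ii) The sum of $|F_j|^2$ over inliers is $\lesssim n$. Choose $Q_1$ so that fewer than $n/(4\kappa)$ inliers have $|F_j|>Q_1/3$. Then choose $\varepsilon_1$ so that fewer than $n/(4\kappa)$ inliers are farther than $1/Q_1$ from their centers. Each class has at least $n/(2\kappa)$ inliers, so it has one in neither exceptional set. The first coordinate of $y_j$ is $1/|F_j|$. Thus every center has first coordinate at least $2/Q_1$, and the claim follows. ∎

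**Proof of Theorem 2.** Since $\mathrm{err}\le1$ and $J^*\le k$, we may assume that $J=J_\sigma(c,r)$ is below a small constant. Inliers have $w_j\gtrsim1/n$, so both parts of Lemma 9 apply. Part (ii) gives $\tau_{Q_1}\le Q_1^2J$.

By Lemma 8 with $Q=Q_1$, all but $O(nJ)$ points of each $S_a$ share one label $b(a)$. Each label is carried by at least $n/(2\kappa)$ inliers. For small $J$, the map $a\mapsto b(a)$ is therefore onto, and hence a permutation. This proves $\mathrm{err}(c)\lesssim J$.

The mislabelled inliers have total weight $\lesssim Q_1^2J+\tau_{Q_1}\lesssim J$. Correcting their labels costs at most nine times their weight. Thus $J^*(\sigma)\lesssim J$, which proves (1).

For (2), let $\sigma$ attain the minimum. We may assume that $\alpha J^*(\sigma)$ is small. It suffices to show that $\sigma$ survives Step 5, because the returned distortion is then at most $\alpha J^*(\sigma)$ and (1) applies.

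Let $(c^*,r^*)$ attain $J^*(\sigma)$, and let $(c,r)$ be the output of Step 4. Then
$$\sum_jw_j|r^*_{c^*(j)}-r_{c(j)}|^2\le4\alpha J^*(\sigma).$$
By Lemma 9(i), each $r_a^*$ is within $1/4$ of some $r_{\pi(a)}$, and $\pi$ is a permutation. Each point of $S_a$ not labelled $\pi(a)$ contributes $\gtrsim1/n$ to the sum. Class $\pi(a)$ therefore has at least $2n/\kappa-O(n\alpha J^*(\sigma))\ge n/\kappa$ points. ∎

The weights served to control points where $F$ is large. Without outliers, the Poincaré inequality controls them instead.

**Lemma 10** *Suppose $S_0=\emptyset$ and $\sigma$ is admissible. For each $\eta>0$ there is $Q_0=Q_0(K,\kappa,\eta)$ such that $\sum_i\nu_i|F_i^\sharp|^2\le\eta\tau_Q$ for all $Q\ge Q_0$.*

*Proof.* Fix a small $\rho>0$. The implied constants below are independent of $\rho$ and $Q$.

If $\sigma\ge\rho$, then (3) gives $|F_i|^2\le4d_i^{-1}\sum_jA_{ij}|F_j|^2\lesssim1/v(\rho)$. By B1, $v(\rho)$ is bounded below in terms of $K$ and $\rho$. So $F^\sharp=0$ for large $Q$.

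Suppose $\sigma<\rho$, and let $h$ be a coordinate of $F^\sharp$. It is nonzero at $O(n/Q^2)$ points. Let $U$ be the set of $x\in M_a$ for which $h$ is nonzero on more than half of $S_a\cap B(x,\sigma)$. By (7) and (8),
$$\mu_a(U)\lesssim Q^{-2},\qquad\int_{M_a\setminus U}\tilde h^2\,d\mu_a\lesssim\mathcal E(h).$$
For large $Q$, the set $U$ has at most half the mass of any ball $B$ of radius $\rho$ centered in $M_a$. The triangle inequality then gives
$$\int_B\tilde h^2\,d\mu_a\le3\inf_t\int_B|\tilde h^2-t|\,d\mu_a+2\int_{B\setminus U}\tilde h^2\,d\mu_a.$$
Apply B2 and sum over the balls centered at a maximal $\rho$-separated set. Their $K$-fold enlargements have bounded overlap on $M_a$, so
$$\int\tilde h^2\,d\mu_a\lesssim\rho\int|\tilde h||\nabla\tilde h|\,d\mu_a+\mathcal E(h).$$
Cauchy–Schwarz and (9)–(11) now yield
$$\sum_{i\in S_a}\nu_ih_i^2\lesssim(\rho^2/\sigma^2+1)\,\mathcal E(h)\lesssim\rho^2\tau_Q.$$
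Sum over clusters and coordinates, and choose $\rho$ small. ∎

**Proof of Theorem 3.** As in Lemma 5, (a) gives $nv(\sigma)\gtrsim\log^2n$. By Lemma 4, both (b) and B3 then hold for a large enough $\kappa=\kappa(K)$. We may project the centers onto the unit ball and assume that $\Delta=\Delta_\sigma(c,r)$ is small.

Apply Lemma 10 with $\eta=\min(\varepsilon_0,1)/(16k)$ and $Q=Q_0$. Since $w_j\le2\nu_j(kQ_0^2+|F_j^\sharp|^2)$ and $\tau_Q\le k$,
$$J_\sigma(c,r)\le O(\Delta)+8\eta k\le\varepsilon_0.$$
By Lemma 9(i), each class has weight at least $1/2$. A class of $p$ points has weight at most $O(p/n)+2\eta k$, so $p\gtrsim n$. Enlarge $\kappa$ so that every class has at least $n/\kappa$ points.

Now take $Q=\max(Q_0,Q_1)$. By Lemma 9(ii), only $O(n\Delta)$ points have $|F_j|>Q$. Lemma 10 then gives $\tau_Q\le O(\Delta)+2\eta\tau_Q$, so $\tau_Q\lesssim\Delta$. Hence $J_\sigma(c,r)\lesssim\Delta$. Apply (1), and note that $\Delta^*\lesssim J^*$ because all $w_j\gtrsim1/n$.

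For the last assertion, K-means returns distortion at most $\alpha\Delta^*(\sigma)$ at each bandwidth. ∎

## 4 Examples

To turn (2) into rates, we bound the loss of the oracle. This is the familiar forward direction [14, 15], adapted to outliers. Let
$$\xi(\sigma)=\frac1{\sigma^2\,\mathrm{vol}}\sum_{a\ge1}\ \sum_{i\in S_a,\,j\notin S_a}A_{ij}+\sum_{j\in S_0}\sum_i\frac{A_{ij}^2}{d_id_j}.$$

**Proposition 11** *On the event of Theorem 2, $\mathrm{err}(\hat c)\lesssim\alpha\xi(\sigma)$ for every $\sigma\in\Sigma\cap(0,1]$ satisfying (a) and (b).*

*Proof.* Testing on the indicators of $S_1,\dots,S_k$ gives $1-\lambda_k\lesssim\sigma^2\xi$. We may assume that $\xi$ is small, so $\sigma$ is admissible.

Let $t$ be a $\mu_a$-median of a smooth $g$. Applying B2 with $\rho=1$ to $(g-t)|g-t|$ gives $\int|g-t|^2d\mu_a\le4K^2\int|\nabla g|^2d\mu_a$. By (9) and (10), there are therefore vectors $t_a$, with first coordinate $1$, such that
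$$\sum_{i\in S_a}\nu_i|F_i-t_a|^2\lesssim\sigma^{-2}\mathcal E(F)\lesssim\xi.$$
Take $r_a=t_a/|t_a|$. Since $|F_i|\,|y_i-r_a|\le2|F_i-t_a|$, the inliers contribute $O(\xi)$ to $J^*$. For an outlier, $LX=X\Lambda$ gives $w_j\le4\sum_iL_{ji}^2$. So $J^*(\sigma)\lesssim\xi$, and (2) applies. ∎

Take $m$-dimensional clusters, a fixed $\alpha$, and $\kappa$ large in terms of $K$. Put $\sigma_n=C(\log^2n/n)^{1/m}$ with $C$ large, and fix a grid $\Sigma$ meeting every interval $[t,2t]\subset[\sigma_n,1]$. By Lemma 4, (a) and (b) hold whenever $\sigma_n\le\sigma\le1$ and $|S_0|\le n\sigma^m$. The algorithm has all three of the following guarantees, without knowing $m$ or which case it faces.

**Narrow gaps.** Suppose $S_0=\emptyset$ and the supports are at least $C'\sigma_n\sqrt{\log n}$ apart, with $C'$ large. For $\sigma\in[\sigma_n,2\sigma_n]$, the affinities between clusters are at most $n^{-C'^2/8}$. Thus $\xi=o(1/n)$, and recovery is exact with probability at least $1-1/n$.

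**Intersecting clusters.** Suppose $S_0=\emptyset$ and $\mu_a\{x:\mathrm{dist}(x,M_b)\le\rho\}=O(\rho^p)$ for $a\ne b$, where $p>2$. Summing over shells, the expected affinity between points of different clusters is $O(\sigma^{m+p})$. Since $\mathrm{vol}\asymp n^2\sigma^m$, the error is $O_P(\sigma_n^{p-2})$.

**Adversarial bridges.** Suppose the supports are at least $g$ apart and the data have diameter at most $R$, with $g,R$ fixed. Let $|S_0|\le\eta n$, where $\eta\ge1/n$ is small. All degrees are at least $(n-1)e^{-R^2/2\sigma^2}$, so
$$\xi(\sigma)\lesssim\sigma^{-m-2}\big(\eta+e^{-g^2/2\sigma^2}\big)+\eta\,e^{R^2/2\sigma^2}.$$
Taking $\sigma\in[t,2t]$ with $t=R/\sqrt{\log(1/\eta)}$ gives error $O(\eta^{g^2/9R^2})$. For fixed $\eta$, this bandwidth does not shrink with $n$.

## 5 Discussion

The same score selects the number of clusters. Run the algorithm with $k'$ eigenvectors and $k'$ centers, where $k<k'\le\kappa$. Lemmas 5–9 are unchanged. If the distortion of a surviving solution were small, the proof of (1) would give a map from $k$ clusters onto $k'$ labels. Hence that distortion is bounded below by a constant. For large $n$, the largest $k'\le\kappa$ whose returned distortion is at most $1/\log n$ therefore equals $k$, provided some admissible $\sigma\in\Sigma$ has $\alpha J^*(\sigma)\le1/\log n$.

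The score can also select the metric. Consider all maps $\phi$ into a Euclidean space with $|x-x'|/\Gamma\le|\phi(x)-\phi(x')|\le|x-x'|$. They preserve B1, B2 and the conclusion of Lemma 4, with constants depending on $\Gamma$. Since Lemma 4 was the only use of randomness, Theorem 2 holds for all pairs $(\phi,\sigma)$ on one event. Thus one may optimize over this infinite-dimensional family with no complexity penalty.

The closest earlier arguments known to us are those of Davis, Díaz and Wang [5] and Wei et al. [18]. The former deduce correct labels from small K-means loss for mixtures satisfying a transport inequality. The latter deduce them from expansion of the classes and local consistency of a classifier. In our setting the embedding is nonlinear and fitted to the sample, and its regularity has to come from the eigenvector equation. Lemma 7 is a discrete Caccioppoli inequality, and Lemma 8 adapts De Giorgi's intermediate-value argument [6]. Comparisons like Lemma 6 appear in [4], and the weights $w_j$ are those used in [10].

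Three limitations remain. The benchmark in (2) is the best supervised embedding loss, which can be much larger than the best misclassification rate. The constants are not explicit, and $K$ is at least exponential in the intrinsic dimension. Finally, B1 excludes clusters of different dimensions, and the constants deteriorate as the densities become unequal. A corresponding theorem for locally scaled affinities [19] would be a natural way to address the last point.

## References

[1] G. Acosta and R. Durán. An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. AMS*, 132, 2004.

[2] F. Bach and M. Jordan. Learning spectral clustering, with application to speech separation. *JMLR*, 7, 2006.

[3] S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *COLT*, 2006.

[4] D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectral Theory*, 4, 2014.

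[5] D. Davis, M. Díaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.

[6] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 3, 1957.

[7] N. García Trillos, F. Hoffmann, and B. Hosseini. Geometric structure of graph Laplacian embeddings. *JMLR*, 22, 2021.

[8] J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.

[9] D. Hofmeyr. Connecting spectral clustering to maximum margins and level sets. *JMLR*, 21, 2020.

[10] J. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.

[11] Z. Lin, G. Pan, Z. Zhang, and Y. Zhou. Multi-kernel spectral clustering: Entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704, 2026.

[12] U. von Luxburg. A tutorial on spectral clustering. *Statistics and Computing*, 17, 2007.

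[13] P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. In *ICML*, 2022.

[14] A. Ng, M. Jordan, and Y. Weiss. On spectral clustering: Analysis and an algorithm. In *Neural Information Processing Systems 14*, 2002.

[15] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *SIAM J. Computing*, 46, 2017.

[16] G. Schiebinger, M. Wainwright, and B. Yu. The geometry of kernelized spectral clustering. *Annals of Statistics*, 43, 2015.

[17] S. Shortreed and M. Meilă. Unsupervised spectral learning. In *UAI*, 2005.

[18] C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. In *ICLR*, 2021.

[19] L. Zelnik-Manor and P. Perona. Self-tuning spectral clustering. In *Neural Information Processing Systems 17*, 2005.
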